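# Matrices coupled in a chain. Eigenvalue rigidity of the inner matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a chain of $n\times n$ hermitian matrices with confining real polynomial potentials, the trace of the resolvent of any one matrix, at distance $\eta$ from the real axis, has variance at most $d^2/4\eta^2$. The integer $d$ depends only on the degrees of the potentials and on the place of the matrix in the chain. For an inner matrix some dependence on the degrees is unavoidable. For a fixed chain in the usual large $n$ scaling, the number of eigenvalues above any point has variance $O(\log n\,\log\log n)$. Neither convexity nor weak coupling is assumed.

## 1. Introduction

The eigenvalues of an $n\times n$ hermitian matrix with probability density $\exp[-\mathrm{tr}\,V(A)]$ fluctuate very little. Their correlation kernel is an orthogonal projection whose commutator with $x$ has rank two. Hence the variance of $\mathrm{tr}(A-z)^{-1}$ is $O(|\mathrm{Im}\,z|^{-2})$, whatever $n$ and $V$ may be; see [1] for bounds of this kind. In the Gaussian case the number of eigenvalues above a point of the bulk has a variance of order $\log n$ [2], and its largest deviation from the mean is also of order $\log n$ [3].

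Consider now $p$ such matrices coupled in a chain, with density proportional to
$$\exp\Big[-\mathrm{tr}\Big\{\sum_{i=1}^pV_i(A_i)-\sum_{i=1}^{p-1}c_iA_iA_{i+1}\Big\}\Big].\tag{1.1}$$
The $V_i$ are real polynomials of even degree with positive leading coefficients. We take $c_i>0$, since signs are removed by changes $A_i\to-A_i$ and a zero coupling cuts the chain. Throughout we assume that the potentials are confining: for some $\kappa>0$ and $\kappa'$,
$$W(x_1,\dots,x_p):=\sum_iV_i(x_i)-\sum_ic_ix_ix_{i+1}\ \ge\ \kappa\sum_ix_i^2-\kappa'.\tag{1.2}$$
This is automatic if no $V_i$ is quadratic. The eigenvalues ${\bf x}_i=(x_{i1},\dots,x_{in})$ have a joint density proportional to
$$\Delta({\bf x}_1)\,\Delta({\bf x}_p)\prod_{i=1}^{p-1}\det\big[e^{c_ix_{ir}x_{i+1,s}}\big]_{r,s}\ \prod_{i,r}e^{-V_i(x_{ir})},\tag{1.3}$$
where $\Delta$ is the Vandermonde determinant.

Eynard and Mehta [4] expressed all the correlation functions of (1.3) as determinants. The block of their kernel belonging to one matrix $A_j$ is again a projection of rank $n$. However, it is an oblique projection, with no a priori bound on its norm, and the one-matrix argument fails. For $j=1$ or $p$, one of the two biorthogonal families consists of polynomials, and formulas for ratios of characteristic polynomials are available [5]. For an inner matrix neither family is polynomial in general. Are its eigenvalues still rigid, for all potentials and couplings?

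The large $n$ limit of the spectral measures was studied by large deviations in [6]. The finer results known to us require convexity or weak coupling [7,8], a special two-matrix model [9], or control of the recurrence coefficients [10]. We show that the answer is yes without any of these hypotheses. Section 2 contains the statements and section 3 their proofs.

Several ingredients are borrowed. The finite recurrences of the chain are those of [11], and its total positivity was used in [12]. The loop formula of lemma 2 is a version of Kenyon's formula for double dimers [13], which we derive from Temperley–Lieb immanants [14,15]. Combining a low rank commutator with rational approximation is a familiar way to bound singular values [16]. The new step is to play the loops against the recurrences. The first bound a certain polynomial, the second bound its degree, and together they replace the missing operator norm.

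## 2. Bounds on the fluctuations

We first fix some notation. Put
$$d_j:=\min\Big\{\prod_{i<j}(\deg V_i-1),\ \prod_{i>j}(\deg V_i-1)\Big\},\tag{2.1}$$
an empty product being $1$. Thus $d_1=d_p=1$, and our main concern is the case $d_j>1$. For a complex random variable, $\mathrm{Var}\,X$ means $E|X-EX|^2$. The number of eigenvalues of $A_j$ larger than $s$ is denoted by $N_j(s)$.

**Theorem 1.** For every $n$, $j$ and $z$ with $\eta=\mathrm{Im}\,z>0$,
$$\mathrm{Var}\ \mathrm{tr}(A_j-z)^{-1}\le\frac{d_j^2}{4\eta^2}.\tag{2.2}$$
If $X$ is the real or the imaginary part of this trace, then for $u>0$
$$P(|X-EX|\ge u)\le2\exp(-2\eta^2u^2/d_j^2).\tag{2.3}$$
For every real $C^2$ function $f$ of compact support,
$$E\exp\big[\mathrm{tr}f(A_j)-E\,\mathrm{tr}f(A_j)\big]\le\exp\big[d_j^2\,\|f\|_{L^1}\|f''\|_{L^1}\big].\tag{2.4}$$

The right hand side of (2.4) is unchanged by translations and dilations of $f$. Smooth linear statistics therefore have bounded fluctuations at every place and on every scale, including edges and critical points.

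**Theorem 2.** Let $0<\delta<R$ and $m=1+\lceil\log_2(R/\delta)\rceil$. Let $\Omega$ be the event that $\delta\le|x_{jr}-s|\le R$ for all $r$. Then, for every $n$,
$$\mathrm{Var}\big(N_j(s)\mid\Omega\big)\le3\,d_j\,m\,\lceil\log_3(40m)\rceil.\tag{2.5}$$

**Theorem 3.** Fix $V_i$ and $c_i$ satisfying (1.2), and replace them in (1.1) by $nV_i$ and $nc_i$. Let $D>0$. For all sufficiently large $n$,
$$\sup_s\mathrm{Var}\,N_j(s)\le C_0\,d_j\log n\,\log\log n,\tag{2.6}$$
$$P\Big(\sup_s|N_j(s)-EN_j(s)|>C_D\sqrt{d_j}\,\log n\,\sqrt{\log\log n}\Big)\le n^{-D}.\tag{2.7}$$
Here $C_0$ is an absolute constant and $C_D$ depends only on $D$.

Each matrix of a Gaussian chain is itself Gaussian. By [2,3], the powers of $\log n$ in (2.6) and (2.7) therefore cannot be lowered. The last theorem shows that the inner matrices really differ from those at the ends.

**Theorem 4.** For every $n$ there is a chain of three $n\times n$ matrices with potentials of degree $4n$, so that $d_2=4n-1$, for which
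$$\mathrm{Var}\ \mathrm{tr}(A_2-i)^{-1}\ge n/7,\qquad\mathrm{Var}\big(N_2(0)\mid1\le|x_{2r}|\le2\ \text{for all }r\big)\ge n/5.\tag{2.8}$$

Thus neither (2.2) nor (2.5) holds with a constant independent of the degrees. For $p=3$ the linear dependence on $d_j$ in (2.5) is optimal.

## 3. Proofs

It is convenient to work in a larger class of ensembles. Let $\mu$ be an absolutely continuous measure on the line. Let $\phi_k,\psi_k$, $0\le k<n$, be real measurable functions such that the products $\psi_k\phi_l$ are integrable and $G=[\int\psi_k\phi_l\,d\mu]$ is invertible. Suppose that $\det[\phi_k(x_r)]$ and $\det[\psi_k(x_r)]$ are non-negative whenever $x_1<\dots<x_n$. We then call the probability law proportional to
$$\det[\phi_k(x_r)]\,\det[\psi_k(x_r)]\prod_rd\mu(x_r)\tag{3.1}$$
a *positive ensemble*.

Let $\mathcal P$ be the complex span of the $\phi_k$. The *defect* of the ensemble is the codimension in $\mathcal P$ of $\{f\in\mathcal P:xf\in\mathcal P\}$. Neither positivity nor the defect involves $\mu$. We may therefore multiply $\mu$ by any bounded non-negative function, provided $G$ stays invertible.

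For a bounded function $u$ put $T_u=G^{-1}[\int\psi_k\,u\,\phi_l\,d\mu]$, regarded as an operator on $\mathcal P$. Then $T_{\bar u}=\overline{T_u}$, and $T_uf=uf$ whenever $f$ and $uf$ both lie in $\mathcal P$. Andréief's identity, followed by two differentiations, gives
$$E\prod_ru(x_r)=\det T_u,\qquad\mathrm{Var}\sum_ru(x_r)=\mathrm{tr}\big(T_{|u|^2}-T_uT_{\bar u}\big).\tag{3.2}$$
For a $2\times2$ matrix function $U$, we write $T_U$ for the $2n\times2n$ matrix with blocks $T_{U_{\sigma\tau}}$.

We also need loops. Take points $y_1<\dots<y_{2n}$ and two non-crossing perfect matchings of them. Draw one matching by arcs above the real axis and the other by arcs below it. This gives disjoint simple closed curves, the *loops*. Every arc joins a point of odd index to one of even index.

List the points of a loop $\gamma$ as $v_1,\dots,v_{2l}$ in the order in which they are visited, starting from a point of odd index and leaving it by its lower arc. For $U$ with values in $SU(2)$ set
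$$h_\gamma(U):=\tfrac12\mathrm{tr}\big[U(v_1)U(v_2)^{-1}U(v_3)\cdots U(v_{2l})^{-1}\big]\in[-1,1].\tag{3.3}$$
The intervals in which the interior of $\gamma$ meets the axis are called its *chords*.

The theorems rest on four lemmas.

**Lemma 1.** The eigenvalues of $A_j$ form a positive ensemble of defect at most $d_j$.

**Lemma 2.** To every positive ensemble there corresponds a random system of loops, with points in the support of $\mu$, such that for every measurable $U:\mathbb R\to SU(2)$
$$\det T_U=E\prod_\gamma h_\gamma(U).\tag{3.4}$$
Moreover, if $(v,v')$ is any chord of a loop $\gamma$, then
$$\Big|h_\gamma(U)-\tfrac12\mathrm{tr}\,U(v)U(v')^{-1}\Big|\le\sum_{(w,w')}\|U(w)-U(w')\|,\tag{3.5}$$
where the sum is over the other chords of $\gamma$ and the norm is the operator norm.

**Lemma 3.** Consider a positive ensemble of defect at most $d$. Let $q$ be a complex polynomial of degree at most $k$ with no real zero, and let $b=\bar q/q$. Then
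$$\Phi_b(t):=\det\big[1-t\,(1-T_bT_{\bar b})\big]\tag{3.6}$$
has degree at most $dk$, and $0\le\Phi_b(t)\le1$ for $0\le t\le1$.

**Lemma 4.** In a positive ensemble, the number $N$ of points larger than $s$ is distributed as a sum of independent variables with values in $\{0,1,2\}$. If $L$ is the number of loops having $s$ in their interior, then
$$E\,2^{-L}\le\exp\big(-\tfrac34\mathrm{Var}\,N\big).\tag{3.7}$$

We shall use the following known results. The first is the Grassmannian form, due to Lam, of a theorem of Rhoades and Skandera [14]; see [15], theorems 2.1 and 3.1 and section 3.3.

**Lam's theorem.** Let $X$ be a real $n\times2n$ matrix whose maximal minors $X_I$ are all non-negative. There are numbers $\alpha_\pi\ge0$, polynomial in $X$ and indexed by the non-crossing perfect matchings $\pi$ of $\{1,\dots,2n\}$, such that
$$X_IX_{I^c}=\sum_\pi\alpha_\pi\tag{3.8}$$
for every set $I$ of $n$ columns. The sum is over those $\pi$ in which every arc joins $I$ to $I^c$.

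**The inequalities of Markov and Chebyshev** [17]. If a real polynomial $g$ of degree at most $\nu$ satisfies $|g|\le1$ on $[-1,1]$, then $|g'|\le\nu^2$ there, and $|g(x)|\le(2|x|)^\nu$ for real $|x|\ge1$.

**Proof of lemma 1.** Define
$$(\mathcal L_if)(y):=\int e^{c_ixy-V_i(x)}f(x)\,dx,\qquad\phi_k:=\mathcal L_{j-1}\cdots\mathcal L_1x^k,\tag{3.9}$$
and define $\psi_k$ in the same way from the other end of the chain. Condition (1.2) justifies these integrals and the operations on them below.

Integrating (1.3) over the eigenvalues of the other matrices by Andréief's identity gives (3.1), with $d\mu=e^{-V_j}dx$. For increasing arguments, $\Delta$ and $\det[e^{c_ix_ry_s}]$ are strictly positive. Hence so are $\det[\phi_k(x_r)]$ and $\det[\psi_k(x_r)]$.

Let $\mathcal P_i^{(l)}$ be the image under $\mathcal L_{i-1}\cdots\mathcal L_1$ of the polynomials of degree less than $l$, and put $a_i=\prod_{k<i}(\deg V_k-1)$. We claim that multiplication by $x$ and differentiation both map $\mathcal P_i^{(l)}$ into $\mathcal P_i^{(l+a_i)}$. This is clear for $i=1$. It passes from $i$ to $i+1$ because
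$$c_i\,y\,\mathcal L_if=\mathcal L_i(V_i'f-f'),\qquad(\mathcal L_if)'=c_i\,\mathcal L_i(xf).\tag{3.10}$$
Thus $x\mathcal P_j^{(n-a_j)}\subset\mathcal P$, and the defect is at most $a_j$. Exchanging the roles of $\phi$ and $\psi$ gives the other product in (2.1). ∎

**Proof of lemma 2.** Apply Andréief's identity on $\mathbb R\times\{1,2\}$, and order the $2n$ integration points. The result is
$$(\det G)^2\det T_U=\int_{y_1<\dots<y_{2n}}\ \sum_{\sigma,\tau\in\{1,2\}^{2n}}D_\psi(\sigma)D_\phi(\tau)\prod_aU_{\sigma_a\tau_a}(y_a)\,d\mu(y_a).\tag{3.11}$$
Here $D_\psi(\sigma)$ is the $2n\times2n$ determinant whose $a$-th column is $e_{\sigma_a}\otimes(\psi_k(y_a))_k$. It vanishes unless $I=\{a:\sigma_a=1\}$ has $n$ elements. In that case, with $X=[\psi_k(y_a)]$,
$$D_\psi(\sigma)=(-1)^{n(n+1)/2}\,(-1)^{\sum_{a\in I}a}\,X_IX_{I^c}.$$

Let $\varepsilon$ be the $2\times2$ matrix with $\varepsilon_{21}=-\varepsilon_{12}=1$ and zero diagonal. Write each arc as $(a,a')$ with $a$ odd and $a'$ even. The product $\prod_{(a,a')\in\pi}\varepsilon_{\sigma_a\sigma_{a'}}$ equals $(-1)^{\sum_{a\in I}a}$ if every arc of $\pi$ joins $I$ to $I^c$, and it is zero otherwise. So (3.8) gives
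$$D_\psi(\sigma)=(-1)^{n(n+1)/2}\sum_\pi\alpha_\pi(y)\prod_{(a,a')\in\pi}\varepsilon_{\sigma_a\sigma_{a'}}.\tag{3.12}$$
The same holds for $D_\phi(\tau)$, with coefficients $\beta_{\pi'}(y)\ge0$. The two constant signs cancel.

Draw $\pi$ above the axis and $\pi'$ below it. The sum over $\sigma$ and $\tau$ then factorizes over the loops. A loop with points $v_1,\dots,v_{2l}$ contributes
$$\mathrm{tr}\big[U(v_1)\,\varepsilon U(v_2)^T\varepsilon^T\,U(v_3)\,\varepsilon U(v_4)^T\varepsilon^T\cdots\big]=2h_\gamma(U),$$
since $\varepsilon U^T\varepsilon^T=U^{-1}$ when $\det U=1$. Taking $U=1$ shows that
$$(\det G)^{-2}\,\alpha_\pi(y)\,\beta_{\pi'}(y)\,2^{\#\text{loops}}\prod_ad\mu(y_a)$$
is a probability measure on the triples $(y,\pi,\pi')$. With this measure, (3.11) becomes (3.4).

To prove (3.5), replace $U(w')$ by $U(w)$ in (3.3) for each chord $(w,w')$ other than $(v,v')$. All the factors are unitary, so $h_\gamma$ changes by at most the right hand side of (3.5).

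The loop crosses the axis in opposite directions at the two ends of a chord, so the two corresponding factors have opposite exponents. The chords are disjoint crosscuts of the interior of $\gamma$, so the ends of two chords never interlace along $\gamma$. The modified factors therefore cancel in pairs, starting with the innermost ones, and only those at $v$ and $v'$ remain. Finally, a matrix of $SU(2)$ has the same trace as its inverse. ∎

**Proof of lemma 3.** Let $\mathcal P_{(k)}$ be the space of those $f$ for which $f,xf,\dots,x^kf$ all lie in $\mathcal P$. Since $\mathcal P_{(k)}=\{f\in\mathcal P_{(1)}:xf\in\mathcal P_{(k-1)}\}$, its codimension is at most $dk$.

For $f\in\mathcal P_{(k)}$, both $qf$ and $\bar qf$ lie in $\mathcal P$. Therefore $T_{\bar b}(\bar qf)=qf$ and $T_b(qf)=\bar qf$. So $1-T_bT_{\bar b}$ vanishes on $\bar q\,\mathcal P_{(k)}$ and has rank at most $dk$. This bounds the degree of $\Phi_b$.

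For $0\le t\le1$, the function
$$U_t(x)=\begin{pmatrix}\sqrt t\,b(x)&-\sqrt{1-t}\\ \sqrt{1-t}&\sqrt t\,\overline{b(x)}\end{pmatrix}\tag{3.13}$$
takes values in $SU(2)$. The off-diagonal blocks of $T_{U_t}$ are scalar, so
$$\det T_{U_t}=\det\big[1-t+t\,T_bT_{\bar b}\big]=\Phi_b(t).\tag{3.14}$$
By (3.4) this is at most $1$. It is non-negative because $T_{U_t}$ is the complex form of a quaternion matrix. ∎

**Proof of lemma 4.** Let $\chi$ be the indicator function of $(s,\infty)$, and take $U=\mathrm{diag}(e^{i\theta\chi},e^{-i\theta\chi})$. By (3.5), $h_\gamma(U)=\cos\theta$ if a chord of $\gamma$ contains $s$, and $h_\gamma(U)=1$ otherwise. Hence (3.2) and (3.4) give
$$|Ee^{i\theta N}|^2=E(\cos\theta)^L.\tag{3.15}$$

This is positive for $|\theta|<\pi/2$. The same is true after $\mu$ is multiplied by $\rho^\chi$, for any $\rho>0$. So the polynomial $Ez^N$ has no zero with positive real part. As in [18], it is then a product of linear and quadratic factors with non-negative coefficients. This proves the first assertion.

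Let $Y$ be one of the independent summands, and $Y'$ an independent copy of it. Since $1-\cos(\pi k/3)\ge\frac38k^2$ for $k=0,\pm1,\pm2$,
$$|Ee^{i\pi Y/3}|^2=E\cos\frac{\pi(Y-Y')}3\le1-\tfrac34\mathrm{Var}\,Y.$$
Multiply these inequalities and use (3.15) with $\theta=\pi/3$. ∎

**Proof of theorem 1.** We prove it for any positive ensemble of defect at most $d$. Take $q=x-z$, so that $b=1+2i\eta/(x-z)$. By (3.2),
$$-\Phi_b'(0)=\mathrm{tr}(1-T_bT_{\bar b})=4\eta^2\,\mathrm{Var}\sum_r(x_r-z)^{-1}.\tag{3.16}$$
By lemma 3, the polynomial $2\Phi_b\big(\frac{1+x}2\big)-1$ has degree at most $d$ and is bounded by $1$ on $[-1,1]$. Its derivative at $x=-1$ is $\Phi_b'(0)$. Markov's inequality now gives (2.2).

Next let $P_\eta(x)=\eta/\pi(x^2+\eta^2)$ be the Poisson kernel. By (2.2), the standard deviation of $\sum_rP_\eta(x_r-s)$ is at most $d/2\pi\eta$. Taking Fourier transforms, one checks that
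$$f=-4\int_0^\infty\eta\;P_\eta*(P_\eta*f'')\,d\eta.\tag{3.17}$$
Since $\|P_\eta''\|_{L^1}=3\sqrt3/2\pi\eta^2\le\eta^{-2}$, we have
$$\|P_\eta*f''\|_{L^1}\le\min\big(\|f''\|_{L^1},\ \eta^{-2}\|f\|_{L^1}\big).$$
By Minkowski's inequality, the standard deviation of $\sum_rf(x_r)$ is at most
$$\frac{2d}\pi\int_0^\infty\|P_\eta*f''\|_{L^1}\,d\eta\le\frac{4d}\pi\big(\|f\|_{L^1}\|f''\|_{L^1}\big)^{1/2}.\tag{3.18}$$

Finally, let $X=\sum_rg(x_r)$ with $g$ real and bounded. The second derivative of $\log Ee^{\lambda X}$ is the variance of $X$ in the ensemble with measure $e^{\lambda g}\mu$. That ensemble is positive and has the same defect, so the bounds just proved apply to it. If $\sigma^2$ denotes the relevant bound, then
$$\log Ee^{\lambda(X-EX)}\le\lambda^2\sigma^2/2\qquad\text{for all real }\lambda.$$
Chernoff's inequality gives (2.3). Taking $\lambda=1$ and using $8/\pi^2<1$ gives (2.4). ∎

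**Proof of theorem 2.** We may take $s=0$. Conditioning on $\Omega$ restricts $\mu$ to $\delta\le|x|\le R$, and leaves a positive ensemble of defect at most $d=d_j$.

We approximate the sign function by Newman's construction [19]. Put $M=\lceil\log_3(40m)\rceil$ and
$$r_0(x)=\prod_{l=0}^{m-1}\frac{x-2^l\delta}{x+2^l\delta},\qquad r=r_0^M,\qquad b=\frac{1+ir}{1-ir}.\tag{3.19}$$
The numerator and denominator of $r$ have no common zero, so $b$ has the form required in lemma 3, with $k=mM$. Also $r(-x)=1/r(x)$, which gives $b(-x)=-\overline{b(x)}$.

On $[\delta,R]$ every factor of $r_0$ has modulus less than $1$, and at least one has modulus at most $1/3$. Thus $|r|\le3^{-M}$ there. Since $r_0$ takes each value at most $m$ times, the total variation of $r$ on this interval is at most $2m3^{-M}$. As $|db/dr|\le2$, we obtain
$$|b-1|\le2\cdot3^{-M}\ \text{ on }[\delta,R],\qquad\int_\delta^R|b'|\,dx\le4m\,3^{-M}.\tag{3.20}$$
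The same bounds hold on $[-R,-\delta]$, with $b+1$ in place of $b-1$.

Let $\gamma$ be a loop with a chord $(v,v')$ containing $0$. Its other chords are disjoint subintervals of $[-R,-\delta]$ and $[\delta,R]$. For the matrix (3.13),
$$\|U_t(w)-U_t(w')\|\le|b(w)-b(w')|,$$
$$\tfrac12\mathrm{tr}\,U_t(v)U_t(v')^{-1}=1-t+t\,\mathrm{Re}\big(b(v)\overline{b(v')}\big).$$
So (3.5) and (3.20) give
$$|h_\gamma(U_t)-(1-2t)|\le(8m+4)\,3^{-M}\le\tfrac14.\tag{3.21}$$

For $3/8\le t\le5/8$, each of the $L$ loops surrounding $0$ therefore has $|h_\gamma|\le1/2$. The other loops have $|h_\gamma|\le1$. By (3.4), (3.14) and (3.7),
$$|\Phi_b(t)|\le E\,2^{-L}\le\exp\big(-\tfrac34\mathrm{Var}\,N\big),\qquad3/8\le t\le5/8.\tag{3.22}$$

On the other hand, $\Phi_b(0)=1$ and $\Phi_b$ has degree at most $dmM$. The substitution $x=4-8t$ maps the interval in (3.22) onto $[-1,1]$, and maps $t=0$ to $x=4$. Chebyshev's inequality gives
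$$1\le8^{dmM}\exp\big(-\tfrac34\mathrm{Var}\,N\big).$$
Since $\frac43\log8<3$, this proves (2.5). ∎

**Proof of theorem 3.** Only two crude estimates on the chain are needed. In this proof $C$ may depend on the $V_i$ and $c_i$.

Integration by parts along the dilation of all the matrices gives
$$E\,\mathrm{tr}\Big\{\sum_iA_iV_i'(A_i)-2\sum_ic_iA_iA_{i+1}\Big\}=pn.\tag{3.23}$$
With the eigenvalues in increasing order, $\mathrm{tr}A_iA_{i+1}\le\sum_rx_{ir}x_{i+1,r}$. So the trace in (3.23) is at least the sum over $r$ of
$$2W(x_{1r},\dots,x_{pr})+\sum_i\big[x_{ir}V_i'(x_{ir})-2V_i(x_{ir})\big].$$
The bracket is affine if $V_i$ is quadratic. Otherwise it has the degree of $V_i$ and a positive leading coefficient. By (1.2), the whole expression is at least $C^{-1}\sum_ix_{ir}^{\deg V_i}-C$. Hence
$$E\,\mathrm{tr}A_i^{\deg V_i}\le Cn,\qquad P(\|A_j\|>n^2)\le Cn^{-3}.\tag{3.24}$$

Integration by parts along $A_j\to A_j+t$ gives, with $c_0=c_p=0$,
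$$E\,\mathrm{tr}f'(A_j)=n\,E\big[\mathrm{tr}f(A_j)\ \mathrm{tr}\{V_j'(A_j)-c_{j-1}A_{j-1}-c_jA_{j+1}\}\big].\tag{3.25}$$
Choose $f$ smooth and increasing from $0$ to $1$, with $f'\ge1/4\delta$ on $[s-\delta,s+\delta]$. By (3.24), the probability of finding an eigenvalue of $A_j$ in that interval is at most $C\delta n^3$.

Now take $\delta=n^{-6}$ and $R=2n^2$. For $|s|\le n^2$, the event $\Omega$ of theorem 2 fails with probability at most $Cn^{-3}$. Since $0\le N_j(s)\le n$,
$$\mathrm{Var}\,N_j(s)\le\mathrm{Var}\big(N_j(s)\mid\Omega\big)+C/n.$$
For $|s|>n^2$, (3.24) gives directly $\mathrm{Var}\,N_j(s)\le C/n$. As $m\le8\log_2n+3$, theorem 2 yields (2.6).

Let $\sigma^2$ be the right hand side of (2.6). Lemma 4 and Bernstein's inequality give
$$P\big(|N_j(s)-EN_j(s)|\ge u\big)\le2\exp\Big(-\frac{u^2}{2\sigma^2+4u/3}\Big).\tag{3.26}$$
If $u$ is a large enough multiple of $\sqrt{d_j}\log n\sqrt{\log\log n}$, depending only on $D$, this is at most $n^{-D-1}$. Apply it at the $n-1$ points where $EN_j(s)=1,\dots,n-1$. Both $N_j$ and $EN_j$ are monotone, so at any other point the deviation is at most $u+1$. This proves (2.7). ∎

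**Proof of theorem 4.** We first replace the weights $e^{-V_i}dx$ in (1.3) by measures with $2n$ atoms, labelled by $a=\pm1,\dots,\pm n$. For the first and third matrices put the atoms at $\xi_a=\mathrm{sgn}(a)\,q^{|a|}$, where $q>1$ is a real number. For the second put them at $y_a$, where $1<y_1<\dots<y_n<2$ and $y_{-a}=-y_a$.

Both sequences increase with $a$. So there is a strictly convex function $g$ with $g'(y_a)=\xi_a$. Set $\beta_a=g(y_a)$ and $\alpha_a=\xi_ay_a-g(y_a)$. Then $\xi_ay_{a'}-\alpha_a-\beta_{a'}$ is zero for $a=a'$ and negative otherwise.

Take $c_1=c_2=c$. Give $\xi_a$ the mass $e^{-c\alpha_a}q^{-(|a|-1)^2/2}$, and give $y_a$ the mass $e^{-2c\beta_a}$. As $c\to\infty$, the matrix $[e^{c(\xi_ay_{a'}-\alpha_a-\beta_{a'})}]$ tends to the identity. In this limit the three spectra occupy the same set $I$ of labels, with probability proportional to the square of
$$\Delta(\xi_I)\prod_{a\in I}q^{-(|a|-1)^2/2}.\tag{3.27}$$

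Let $k_1\le\dots\le k_n$ be the moduli of the labels in $I$, and let $e$ be the number of ties among them. As $q\to\infty$, (3.27) is asymptotic to
$$2^e\,q^{\sum_r[(r-1)k_r-(k_r-1)^2/2]}=2^e\,q^{\,\mathrm{const}-\sum_r(k_r-r)^2/2}.$$
So in the limit $k_r=r$ for all $r$, and the eigenvalues of $A_2$ are $\pm y_1,\dots,\pm y_n$ with independent fair signs. For this limiting law
$$\mathrm{Var}\,N_2(0)=\frac n4,\qquad\mathrm{Var}\ \mathrm{tr}(A_2-i)^{-1}=\sum_{r=1}^n\Big(\frac{y_r}{1+y_r^2}\Big)^2>\frac{4n}{25}.$$
Fix $q$, and then $c$, so large that both inequalities of (2.8) hold strictly for the atomic model.

It remains to pass to polynomial potentials. Take
$$V_1(x)=V_3(x)=\Lambda\prod_a(x-\xi_a)^2+S(x),\qquad\deg S<2n,$$
and define $V_2$ similarly with the $y_a$. By Laplace's method, $\sqrt\Lambda\,e^{-V_i}dx$ converges as $\Lambda\to\infty$ to a measure on the chosen atoms. Any positive masses can be obtained by choosing $S$ by interpolation.

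The tails of these measures are uniformly $O(e^{-x^4})$, while the other factors of (1.3) grow at most like the exponential of a quadratic form. The law of the eigenvalues therefore converges weakly to that of the atomic model. As the $y_a$ lie in the open set $1<|y|<2$, both variances in (2.8) converge as well. So (2.8) holds for large $\Lambda$. ∎

## 4. Conclusion

Every matrix of a confining polynomial chain has smooth linear statistics with bounded fluctuations, and a counting function with nearly logarithmic variance. The deviations are measured from the mean at the same $n$, and nothing is assumed or asserted about a limiting density.

Theorems 1 and 2 use only positivity and the defect. They hold, for example, for the positions at a fixed time of non-intersecting Brownian bridges with $d$ distinct starting points and arbitrary end points, with $d$ in place of $d_j$. In that case $\mathcal P$ is spanned by functions $x^le^{a_ix}$ with $1\le i\le d$ and $0\le l<n_i$.

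We have not been able to remove the factors containing $\log\log n$ from theorem 3, nor to decide whether $d_j^2$ can be replaced by a multiple of $d_j$ in theorem 1.
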